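# Post-selection inference for findings that survive robustness checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who has searched for control variables is commonly asked to show that the finding persists in nearby specifications. We ask how much of the post-selection ("PoSI") adjustment of Berk et al. (2013) such checks can replace. Suppose a model results from $m$ decisions, is selected in an arbitrary way, and must stay significant when any $k$ decisions are changed. For binary decisions the critical fraction $k/m$ is one third. At any fixed fraction above it, the required critical value is bounded, whatever the design and the number of predictors. At any fixed fraction below it, the critical value can be of order $\sqrt m$, as it is without checks. From one half on, the ordinary $t$-quantile is valid, even if decisions have many options. The guarantee concerns the table of checks as a whole, and no model is assumed correct.

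## 1. Introduction: The problem with robustness checks after model selection.

Empirical articles seldom rest on one regression. The preferred model comes with a table in which controls are added, dropped or replaced, and a finding is believed if it is significant throughout. One purpose of the table is to allay the suspicion that the preferred model was found by hunting for significance. But the table is selected along with the model. An analyst who can hunt for a significant coefficient can also hunt for a significant neighborhood.

Berk et al. (2013) determined the price of unrestricted hunting. For a predictor of primary interest, the usual $t$-quantile must be replaced by their "PoSI1" constant, which can grow like the square root of the number of controls. The procedure that exhausts this constant, "SPAR1," reports one model and never has to defend it. This suggests a question that we have not found in the literature: *how demanding must robustness checks be before they can take the place of the PoSI adjustment?*

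In outline, the answer is as follows. Let a model be specified by $m$ binary decisions about controls, and let the checks change up to $k$ of them. For known error variance, the worst-case critical value behaves as in this table.

| Radius of the checks | Worst-case critical value |
|---|---|
| $k=\rho m$, $\rho<1/3$ | of order $\sqrt m$ |
| $k=m/3$ | $O(\sqrt{\log m})$ |
| $k=\rho m$, $1/3<\rho<1/2$ | bounded in $m$ |
| $k\ge m/2$ | the ordinary normal quantile |

The middle rows cannot be obtained by finding a few models of which every table contains one and applying Bonferroni's inequality to them. For fixed $\rho<1/2$, any such set of models is exponentially large.

The PoSI approach has been extended by Bachoc, Leeb and Pötscher (2019), Bachoc, Preinerstorfer and Steinberger (2020) and Kuchibhotla et al. (2020). Bachoc, Blanchard and Neuvial (2018) obtained smaller constants for nearly orthogonal designs, using Gaussian concentration. These results concern maxima of Gaussian processes, whereas checks lead to a maximum of minima.

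Stability across specifications is the theme of Leamer (1983) and Simonsohn, Simmons and Nelson (2020). Muñoz and Young (2018) found by simulation that screening for stability removes many false positives. Closest to our protocol is the statistic of Dang, Pham and Nguyen (2026), the least number of decisions whose change deprives a claim of support. Prallon (2026) measures the distance between the estimands of a baseline and its checks, and McCloskey and Michaillat (2020) derive critical values from a model of researcher behavior. To our knowledge, none of this work determines the error rate of checks around an arbitrarily selected baseline.

Section 2 defines the guarantee and its constant. Section 3 treats checks that need no adjustment, and Section 4 establishes the threshold of one third. Section 5 returns to all-subsets regression, and Section 6 lists what remains open. The longer proofs are in the Appendix.

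## 2. Targets of inference and assumptions.

### 2.1. The submodel framework.

We adopt the assumptions of Berk et al. (2013). The $n\times p$ design $X$ is fixed, and $Y\sim N(\mu,\sigma^2I)$ with $\mu$ arbitrary. An estimate $\hat\sigma^2\sim\sigma^2\chi^2_r/r$, independent of the least squares estimates, is available. The case $r=\infty$ is that of known $\sigma$. By pivotality we take $\sigma=1$ and write $Z=Y-\mu$.

Fix a primary predictor $X_j$ and a universe $\mathcal M$ of full-rank submodels containing it. Let $X_{j\cdot M}$ be the residual of $X_j$ on the other predictors in $M$. The target in $M$, its estimate and its standard error are
$$
\beta_M=\frac{X_{j\cdot M}^T\mu}{\|X_{j\cdot M}\|^2},\qquad
\hat\beta_M=\frac{X_{j\cdot M}^TY}{\|X_{j\cdot M}\|^2},\qquad
\mathrm{se}_M=\frac{\hat\sigma}{\|X_{j\cdot M}\|}.
$$
With the unit "PoSI vector" $\bar l_M=X_{j\cdot M}/\|X_{j\cdot M}\|$, we have $(\hat\beta_M-\beta_M)/\mathrm{se}_M=\bar l_M^TZ/\hat\sigma$.

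### 2.2. Tables and their coverage guarantee.

A *table* is a nonempty set $R\subset\mathcal M$. A *protocol* $\mathcal R$ is a collection of tables, fixed before $Y$ is seen. The analyst picks $\hat R\in\mathcal R$ by any measurable use of the data and reports every model in it. Put
$$
T(z)=\max_{R\in\mathcal R}\ \min_{M\in R}\ \bar l_M^Tz .
$$
This function is 1-Lipschitz. The *PoSI constant of the protocol* is the least $K\ge0$ with
$$
\mathbf P\big[\max\{T(Z),T(-Z)\}\le K\hat\sigma\big]\ge1-\alpha. \tag{2.1}
$$
If the tables are the single models, this is the PoSI1 constant.

**Proposition 2.1.** *Let $K$ satisfy (2.1). For every $\mu$ and every selection procedure, with probability at least $1-\alpha$,*
$$
\Big[\min_{M\in\hat R}(\hat\beta_M-K\,\mathrm{se}_M),\ \max_{M\in\hat R}(\hat\beta_M+K\,\mathrm{se}_M)\Big]
\quad\text{meets}\quad
\Big[\min_{M\in\hat R}\beta_M,\ \max_{M\in\hat R}\beta_M\Big].
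$$
*This fails for every nonnegative constant smaller than the PoSI constant of the protocol.*

*Proof.* On the event in (2.1), each table contains a model with $\hat\beta_M-K\,\mathrm{se}_M\le\beta_M$ and a model with $\hat\beta_M+K\,\mathrm{se}_M\ge\beta_M$. For the converse, take $\mu=0$ and select a table that attains $\max\{T(Y),T(-Y)\}$. ∎

Thus if every reported $t$-ratio exceeds $K$, we may conclude that at least one reported coefficient is truly positive. If the reported models share a target, the left-hand interval covers it. The guarantee does not say which coefficient is positive, and in this respect it is weaker than PoSI's.

### 2.3. Decisions and the radius of the checks.

Suppose there are $m$ decisions with $q\ge2$ options each. Option $a$ of decision $i$ is a set $S_{i,a}$ of controls, possibly empty. A *specification* $x=(x_1,\dots,x_m)$ chooses one option for each decision and yields the model
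$$
M(x)=\{j\}\cup S_{1,x_1}\cup\dots\cup S_{m,x_m}.
$$
We write $\bar l_x$ for its PoSI vector. Two kinds of binary decision are common:

- *Inclusion decisions* keep or drop a control. All-subsets regression consists of $m=p-1$ such decisions.
- *Either-or decisions* choose between two measurements or codings of a confounder.

Let $d_H$ be Hamming distance and $B(c,k)=\{x:d_H(x,c)\le k\}$. The *radius-$k$ protocol* has one table $\{M(x):x\in B(c,k)\}$ for each baseline $c$. Its PoSI constant is denoted by $K_k$.

## 3. Checks that need no adjustment.

### 3.1. Overlapping tables.

Let $\gamma$ be standard Gaussian measure. The isoperimetric inequality of Borell (1975) and Sudakov and Tsirelson (1978) states that the open $a$-neighborhood of a Borel set $A$ has measure at least $\Phi(\Phi^{-1}(\gamma(A))+a)$. In particular, if $\theta$ is a median of $T(Z)$ and $a>0$, then
$$
\mathbf P[T(Z)\ge\theta+a]\le1-\Phi(a),\qquad \mathbf P[T(Z)\le\theta-a]\le1-\Phi(a). \tag{3.1}
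$$
We also need the following standard consequence.

**Lemma 3.1.** *If $a>0$ and $\|w+w'\|\ge2a$ for all $w,w'\in A$, then $\gamma(A)\le1-\Phi(a)$.*

*Proof.* The open $a$-neighborhoods of $A$ and $-A$ are disjoint and have equal measure. Each therefore has measure at most $1/2$, and so $\Phi^{-1}(\gamma(A))+a\le0$. ∎

Call a protocol *intersecting* if any two of its tables share a model.

**Theorem 3.1.** *For every design, the PoSI constant of an intersecting protocol is at most $t_{r,1-\alpha/2}$. For a union of $N$ intersecting protocols it is at most $t_{r,1-\alpha/(2N)}$.*

*Proof.* Let the protocol be intersecting, and let $T(z),T(z')\ge a>0$. The maximizing tables share a model $M$, so $\|z+z'\|\ge\bar l_M^T(z+z')\ge2a$. Lemma 3.1 gives $\mathbf P[T(Z)\ge a]\le1-\Phi(a)$. Now condition on $\hat\sigma$, put $a=K\hat\sigma$, and take a union bound over the two signs and the $N$ protocols. ∎

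No model has to be common to all tables. Two examples illustrate this.

1. The analyst picks any $s$ controls from an arbitrarily large pool, and the checks replace up to $\lceil s/2\rceil$ of them by others. Any two baselines have a common check midway between them.
2. The analyst reports any set containing more than half of the universe. For general dependence, a median $p$-value must be doubled (Rüger, 1978). For jointly Gaussian statistics, isoperimetry makes the doubling unnecessary.

### 3.2. Each unit of radius refunds two decisions.

Let $K_{\rm orth}(\alpha,N,r)$ be the $1-\alpha$ quantile of $\max_{i\le N}|Z_i|/\hat\sigma$, the constant for $N$ orthogonal predictors.

**Theorem 3.2.** *Put $N=q^{\max(m-2k,0)}$.*

1. *For every design, $K_k\le t_{r,1-\alpha/(2N)}$. In particular, the ordinary $t$-quantile is valid if $k\ge m/2$.*
2. *If $k<m/2$, the supremum of $K_k$ over designs and option sets is at least $K_{\rm orth}(\alpha,q,r)>t_{r,1-\alpha/2}$. If also $q\ge m$ is a prime power, the supremum is at least $K_{\rm orth}(\alpha,N,r)$.*

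The proof is in Appendix A.2. For large prime-power $q$, the worst case is thus known up to the difference between the Bonferroni and the exact constant for $q^{m-2k}$ orthogonal contrasts. If the number of options is unrestricted, no radius below $m/2$ gives a bounded constant.

## 4. Binary decisions: The critical fraction is one third.

### 4.1. A bound that is free of the design.

For $q=2$ and $k=\rho m$ with $\rho<1/2$, the bound of Theorem 3.2 is of order $\sqrt m$. Above one third the constant is in fact bounded.

**Theorem 4.1.** *Let $q=2$ and $m/3\le k<m/2$. Put*
$$
\varepsilon=\frac{2k+1}{m}-\frac23\in\Big[\frac1m,\frac13\Big],\qquad
\theta_\varepsilon=4\sqrt{\log(22/\varepsilon)} .
$$
*For every design, every median of $T(Z)$ is at most $\theta_\varepsilon$. Consequently $K_k$ is at most the $1-\alpha/2$ quantile of $(\theta_\varepsilon+\max(\xi,0))/\hat\sigma$, where $\xi\sim N(0,1)$ is independent of $\hat\sigma$. For known $\sigma$,*
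$$
K_k\le\Phi^{-1}(1-\alpha/2)+4\sqrt{\log(22/\varepsilon)}.
$$

The proof is in Appendix A.3. It uses only that the $\bar l_x$ are unit vectors, so it applies to any jointly Gaussian statistics indexed by binary choices.

The fraction arises as follows. Take three standard Gaussian noise vectors that sum to zero, and let a hunter choose a baseline for each. No single model can have a positive $t$-ratio for all three, so three successful tables cannot share a model. On the other hand, three binary specifications are at average mutual distance at most $2m/3$. If all three distances were that small, the balls of radius $m/3$ would have a common point.

The difficulty is that an average does not control each distance. The hunter's rule may be discontinuous and may always keep one of the three pairs far apart. We show that a successful rule would then force the expected distance between baselines to change too quickly as a function of the correlation between noise vectors.

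### 4.2. No smaller fraction suffices.

**Theorem 4.2.** *Fix $\rho<1/3$, $\alpha$ and $r$. There is $a>0$ such that, for all large $m$ and all $k\le\rho m$:*

1. *some design with $m$ either-or decisions has $K_k\ge a\sqrt m$;*
2. *some design with $m$ either-or decisions, in which every option is a single control and $p=2m+1$, has $K_k\ge a\sqrt{\log m}$.*

*Both designs can be taken to have full column rank.*

The proof is in Appendix A.4. By Bonferroni's inequality, $\sqrt m$ is the largest possible order even with no checks. The design in part 1 has options with many columns. Part 2 shows that the location of the threshold does not depend on such options.

## 5. Illustrative examples and asymptotic results.

In this section $X$ has full column rank, $\sigma$ is known, and the $m=p-1$ decisions are inclusion decisions.

### 5.1. Example 1: Selecting the predictor as well.

Suppose the analyst also chooses $j$ after seeing the data. Applying Theorems 3.2 and 4.1 at level $\alpha/p$ for each $j$ gives the following.

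**Corollary 5.1.** *Let $1/3<\rho\le1/2$ and $k\ge\rho(p-1)$. For every design, the guarantee of Proposition 2.1 holds simultaneously for all predictors and all baselines with*
$$
K=\Phi^{-1}\Big(1-\frac{\alpha}{2p}\Big)+4\sqrt{\log\frac{11}{\rho-1/3}}\ \sim\ \sqrt{2\log p}.
$$

Berk et al. (2013) showed that PoSI constants range from $\sqrt{2\log p}$, for orthogonal designs, to a fixed fraction of $\sqrt p$. Checks beyond one third bring every design down to the lower end of this range.

### 5.2. Example 2: Where modest checks achieve little.

The design that attains the rate $\sqrt p$ in Section 6.2 of Berk et al. (2013) has orthonormal controls $e_1,\dots,e_m$. Its primary predictor can be written
$$
X_p=\frac{a}{\sqrt m}(e_1+\dots+e_m)+\sqrt{1-a^2}\,e_p,\qquad 0<a<1.
$$
With $\phi$ the standard normal density, define
$$
\Delta(\rho)=\phi(0)-2\phi\big(\Phi^{-1}(1-\rho/2)\big).
$$
This function is decreasing and vanishes at $\rho_0=2\{1-\Phi(\sqrt{2\log2})\}=0.239\ldots$.

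**Theorem 5.1.** *Fix $a$, and let $k/m\to\rho\in(0,1)$. If $\rho<\rho_0$, then $\liminf K_k/\sqrt m\ge a\Delta(\rho)>0$. If $\rho>\rho_0$, then $K_k=0$ for all large $m$.*

The proof is in Appendix A.5. In this design, pure noise yields a $t$-ratio of order $\sqrt p$ that survives every way of adding or dropping up to 23% of the available controls.

## 6. Summary and discussion.

Robustness checks can replace most or all of the PoSI adjustment, at the price of a guarantee about a table instead of a single model. They must, however, reach much farther than is customary. For binary decisions, the worst-case constant becomes bounded when the radius passes one third of the decisions. The worst-case adjustment disappears exactly when the radius reaches one half.

Several matters are unresolved:

- The upper bounds cover inclusion decisions, but the designs of Theorem 4.2 use either-or decisions. For inclusion decisions alone, we have only shown that the critical fraction lies between $0.239\ldots$ and $1/3$.
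- For single-control options and $\rho_0\le\rho<1/3$, we do not know the growth rate between $\sqrt{\log m}$ and $\sqrt m$. We also do not know whether the constant is bounded at exactly $k=m/3$.
- The numerical constants in Theorem 4.1 are crude. For moderate $m$, Theorem 3.2 gives the better bound.
- A table of radius $\rho m$ has exponentially many entries. Our guarantees assume that all of them are checked.

## Appendix: Proofs

### A.1. Designs with prescribed PoSI vectors.

The following construction is a form of the span programs of Karchmer and Wigderson (1993).

Take a finite rooted tree whose leaves $v$ carry unit vectors $u_v\in\mathbb R^d$. Give the internal nodes $w$ orthonormal vectors $e_w$ orthogonal to $\mathbb R^d$. Put $e_v=\eta u_v$ at the leaves, with $\eta>0$. Give the edge from $w$ to its child $w'$ the vector $e_w-e_{w'}$.

**Lemma A.1.** *Choose one edge out of each internal node, and let $v$ be the leaf reached from the root along chosen edges. Then $e_{\rm root}$ and the chosen edge vectors are linearly independent. The normalized residual of $e_{\rm root}$ on these edge vectors tends to $u_v$ as $\eta\downarrow0$.*

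*Proof.* Let $v(w)$ be the leaf reached from $w$. Summing along paths shows that the chosen edge vectors have the same span as the vectors $e_w-\eta u_{v(w)}$, with $w$ internal. These are independent, and their span meets $\mathbb R^d$ only in $0$. Modulo this span, $e_{\rm root}$ equals $\eta u_v$. This proves independence and shows that the residual of $e_{\rm root}$ is $\eta$ times that of $u_v$. As $\eta\downarrow0$, the span converges to that of the $e_w$, which is orthogonal to $u_v$. ∎

Now let unit vectors $u_x$ be prescribed for all specifications $x$. Use the complete $q$-ary tree of depth $m$, whose leaves are the specifications. Take $X_j=e_{\rm root}$, and let $S_{i,a}$ consist of the edges from each node at depth $i-1$ to its $a$th child. By Lemma A.1, $\bar l_x\to u_x$ for every $x$.

Whenever $\bar l_x\to u_x$ for all $x$ in a fixed ambient space, the statistic in (2.1) converges almost surely. Hence $\liminf K_k$ is at least the constant computed from the $u_x$. Adding small multiples of new orthonormal vectors to the columns gives full column rank and changes the $\bar l_x$ arbitrarily little.

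### A.2. Proof of Theorem 3.2.

Group the baselines by their first $\max(m-2k,0)$ coordinates, as in the bound of Singleton (1964). Baselines in one group are within distance $2k$, so their balls intersect. Part 1 follows from Theorem 3.1.

For part 2, let $\mathcal C$ be a set of specifications at mutual distances at least $2k+1$. The balls $B(c,k)$, $c\in\mathcal C$, are disjoint. Prescribe $u_x=e_c$ on $B(c,k)$, where the $e_c$ are orthonormal, and choose $u_x$ arbitrarily elsewhere. For these vectors,
$$
\max\{T(Z),T(-Z)\}\ge\max_{c\in\mathcal C}|e_c^TZ|.
$$
By Appendix A.1, the supremum of $K_k$ is at least $K_{\rm orth}(\alpha,|\mathcal C|,r)$.

The $q$ constant specifications form such a set $\mathcal C$. If $q\ge m$ is a prime power, so do the $q^{m-2k}$ polynomials of degree less than $m-2k$ over $\mathbb F_q$, evaluated at $m$ distinct points (Reed and Solomon, 1960). ∎

### A.3. Proof of Theorem 4.1.

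Code the options as $\pm1$. Call two specifications *near* if their distance is at most $2k$, and *far* otherwise.

**Lemma A.2.** *(i) Among any three specifications, some two are near. (ii) If three specifications are pairwise near, their balls of radius $k$ have a common point.*

*Proof.* Let $n_i$ be the number of coordinates in which the $i$th specification differs from both others, ordered so that $n_1\ge n_2\ge n_3$. The mutual distances are $n_i+n_{i'}$. Their sum is at most $2m<3(2k+1)$, which gives (i).

For (ii), the coordinatewise majority is at distance $n_i$ from the $i$th specification. If $n_1\le k$, it is a common point. Otherwise change it in $n_1-k$ of the coordinates where the first specification is outvoted. The three distances become $k$, $n_2+n_1-k$ and $n_3+n_1-k$. All are at most $k$, since $n_1+n_2\le2k$. ∎

Let $c(z)$ be the first baseline, in a fixed ordering, that attains $T(z)$. Thus $\bar l_x^Tz\ge T(z)$ for all $x\in B(c(z),k)$. Let $\theta$ be a median of $T(Z)$, which we may assume positive, and put
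$$
\delta=1-\Phi(5\theta/8).
$$
Call $z$ *good* if $T(z)>3\theta/8$. By (3.1), $Z$ is good with probability at least $1-\delta$.

A *$\tau$-pair* is a jointly Gaussian pair $(U,V)$ of standard normal vectors with cross-covariance $-\tau I$. For such a pair let
$$
F(\tau)=\mathbf P[c(U)\text{ and }c(V)\text{ are far}].
$$
We use the following consequence of the Hermite expansion. For square-integrable $f$,
$$
\mathbf E[f(U)f(V)]=\sum_{h\ge0}a_h(-\tau)^h,\qquad a_h\ge0,\quad \sum_h a_h=\mathbf Ef(U)^2,\quad a_0=(\mathbf Ef(U))^2. \tag{A.1}
$$
In particular, the correlation of $f(U)$ and $f(V)$ is at most $\tau$ in absolute value (Gebelein, 1941).

Put $L=\lceil1/\varepsilon\rceil$, so that $L\ge3$.

**Lemma A.3.** *We have $F(1/2)\ge1/3-\delta$. For $1/2\le\tau\le1/2+1/(2L)$, we have $1-F(\tau)\ge2/(3L)$.*

*Proof.* Take standard normal vectors with $Z_1+Z_2+Z_3=0$, any two of which form a $1/2$-pair. Suppose all three are good and their baselines are pairwise near. A common point $x$ of the three balls would give $0=\sum_i\bar l_x^TZ_i>0$. Hence $3F(1/2)\ge1-3\delta$.

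Next let $D(\tau)=\mathbf E\,d_H(c(U),c(V))/m$. Three mutual distances sum to at most $2m$, so $D(1/2)\le2/3$. Applying (A.1) to the coordinates of $c$ and averaging gives
$$
D(\tau)=\tfrac12\Big(1-\sum_ha_h(-\tau)^h\Big),\qquad a_h\ge0,\quad\sum_ha_h=1.
$$
For $\tau\le2/3$ it follows that $|D'(\tau)|\le\frac12\max_h h(2/3)^{h-1}=2/3$. Far specifications are at distance at least $(2/3+1/L)m$. On the stated range, therefore,
$$
\Big(\frac23+\frac1L\Big)F(\tau)\le D(\tau)\le\frac23+\frac1{3L}.
$$
Since $2/3+1/L\le1$, the claim follows. ∎

The next lemma is the main step. It says that a baseline far from some specification chosen without knowledge of $V$ is almost always far from $c(U)$ too.

**Lemma A.4.** *Let $(U,V)$ be a $\tau$-pair with $1/2\le\tau<1$. Let $b$ be a random specification that is a function of $U$ and of variables independent of $(U,V)$. Then*
$$
\mathbf P[c(V)\text{ is far from }b\text{ and near }c(U)]\le3\delta .
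$$

*Proof.* Write $V=-\tau U+\sqrt{1-\tau^2}\,W$, where $W$ is standard normal and independent of $(U,b)$. Fix $b$ and a good value $u$ of $U$. Let $A$ be the set of $w$ for which $v=-\tau u+\sqrt{1-\tau^2}\,w$ is good and $c(v)$ is far from $b$ and near $c(u)$.

Take $w,w'\in A$, with corresponding vectors $v,v'$. Both $c(v)$ and $c(v')$ are far from $b$, so they are near each other by Lemma A.2(i). By Lemma A.2(ii), some $x$ lies in the balls around $c(u)$, $c(v)$ and $c(v')$. Then
$$
\frac{\sqrt3}{2}\|w+w'\|\ \ge\ \sqrt{1-\tau^2}\;\bar l_x^T(w+w')\ =\ \bar l_x^T(v+v'+2\tau u)\ >\ \frac{9\theta}{8}.
$$
Thus $\|w+w'\|\ge5\theta/4$, and Lemma 3.1 gives $\gamma(A)\le\delta$. The event that $U$ or $V$ is not good adds at most $2\delta$. ∎

We now show that a step of size about $N^{-2}$ in $\tau$ raises $F$ by about $N^{-1}$. The subdivision of a rotation used here follows Kindler and O'Donnell (2012).

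**Lemma A.5.** *For $\tau\in[1/2,2/3]$ and any integer $N\ge1$, there is $\tau'\in[\tau,\tau+1/(3N^2)]$ with*
$$
F(\tau')\ge F(\tau)+\frac{F(\tau)\{1-F(\tau)\}}{6N}-6\delta .
$$

*Proof.* Let $V,W,W'$ be independent standard normal vectors, and put
$$
U_\psi=-\tau V+\sqrt{1-\tau^2}\,(W\cos\psi+W'\sin\psi).
$$
Let $E_\psi$ be the event that $c(U_\psi)$ and $c(V)$ are far. Each $E_\psi$ has probability $F=F(\tau)$. Set
$$
\omega=\frac{\pi}{4N},\qquad \nu^2=1-(1-\tau^2)\sin^2\omega,\qquad U=\frac{U_\omega+U_{-\omega}}{2\nu}.
$$
Then $(U,V)$ is a $\tau'$-pair with $\tau'=\tau/\nu$. Since $\nu^2\ge5/8$, we have $\tau'<1$ and
$$
\tau'-\tau=\frac{\tau(1-\nu^2)}{\nu(1+\nu)}\le\frac23\cdot\frac34\,\omega^2<\frac1{3N^2}.
$$
The vectors $U_{\pm\omega}$ are functions of $U$ and $W'$, and $W'$ is independent of $(U,V)$. Lemma A.4 with $b=c(U_\omega)$ and with $b=c(U_{-\omega})$ gives
$$
F(\tau')\ge\mathbf P[E_\omega\cup E_{-\omega}]-6\delta=F+\tfrac12\mathbf P[E_\omega\triangle E_{-\omega}]-6\delta. \tag{A.2}
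$$
By rotation invariance, $\mathbf P[E_\psi\triangle E_{\psi+2\omega}]$ does not depend on $\psi$. Since $N$ steps of size $2\omega$ lead from $0$ to $\pi/2$,
$$
N\,\mathbf P[E_\omega\triangle E_{-\omega}]\ge\mathbf P[E_0\triangle E_{\pi/2}]. \tag{A.3}
$$

Let $f(V)=\mathbf P[E_0\mid V]$ and $s^2=\operatorname{Var}f(V)$. Given $V$, the events $E_0$ and $E_{\pi/2}$ are independent with probability $f(V)$ each. The right side of (A.3) therefore equals $2\{F(1-F)-s^2\}$.

By symmetry of the pair, also $\mathbf P[E_0\mid U_0]=f(U_0)$. The Cauchy–Schwarz inequality and (A.1) give
$$
2s^2=\operatorname{Cov}\big(1_{E_0},\,f(U_0)+f(V)\big)\le\sqrt{F(1-F)}\,\sqrt{2(1+\tau)s^2}.
$$
Thus $s^2\le(1+\tau)F(1-F)/2$. The right side of (A.3) is then at least $(1-\tau)F(1-F)\ge F(1-F)/3$. Substitution in (A.2) proves the lemma. ∎

To finish, suppose that $\delta\le1/(6912L^3)$. Take $N=16L^2$. Starting from $\tau_0=1/2$, apply Lemma A.5 a total of $J=24LN$ times to obtain $\tau_1,\dots,\tau_J$. All of these are at most
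$$
\frac12+\frac{J}{3N^2}=\frac12+\frac1{2L}\le\frac23.
$$
Lemma A.3 gives $F(\tau_0)\ge1/4$ and, for every $i$,
$$
6\delta\le\frac1{48N}\cdot\frac2{3L}\le\frac{1-F(\tau_i)}{48N}.
$$
By induction, $F(\tau_i)\ge1/4$ and
$$
1-F(\tau_{i+1})\le\Big(1-\frac1{24N}+\frac1{48N}\Big)\{1-F(\tau_i)\}.
$$
Hence $1-F(\tau_J)\le\frac34e^{-L/2}$. Since $Le^{-L/2}\le2/e$, this is less than $2/(3L)$, contradicting Lemma A.3.

Therefore
$$
\frac1{6912L^3}<\delta\le\frac12\exp\Big(-\frac{25\theta^2}{128}\Big),
$$
which gives $\theta^2<16\log(16L)$. As $L\le4/(3\varepsilon)$, we obtain $\theta\le\theta_\varepsilon$.

By (3.1), each of $T(Z)$ and $T(-Z)$ is stochastically dominated by $\theta_\varepsilon+\max(\xi,0)$. A union bound over the two signs gives the bound on $K_k$. ∎

### A.4. Proof of Theorem 4.2.

Fix $\kappa$ with $1/3<\kappa<1-2\rho$. We first show that a direction can be partly recovered from a binary encoding even when almost a third of the bits are corrupted.

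**Lemma A.6.** *There are $a_1,\lambda>0$, depending only on $\kappa$, with the following property. For every $G$ with $d=\lfloor a_1G\rfloor\ge1$, there are maps $H:S^{d-1}\to\{\pm1\}^G$ and $u:[-1,1]^G\to S^{d-1}$ such that*
$$
y^TH(z)\ge\kappa G\quad\Longrightarrow\quad u(y)^Tz\ge\lambda .
$$

*Proof.* Put $\chi=(\kappa-1/3)/2$. We use Theorem 1.2 of Plan and Vershynin (2014), applied to the whole sphere. It implies that for an absolute constant $C$ and $G\ge C\chi^{-6}d$, there are $G$ hyperplanes whose sign map $H$ satisfies
$$
\Big|\frac{H(z)^TH(z')}{G}-\frac2\pi\arcsin(z^Tz')\Big|\le\chi\qquad\text{for all }z,z'\in S^{d-1}.
$$
Fix $y$, and let $A=\{z:y^TH(z)\ge\kappa G\}$. If $A$ is empty, choose $u(y)$ arbitrarily. For $z,z'\in A$,
$$
2\kappa G\le\|H(z)+H(z')\|_1=G+H(z)^TH(z').
$$
Hence $\frac2\pi\arcsin(z^Tz')\ge2\kappa-1-\chi\ge-1/3$, and so $z^Tz'\ge-1/2$.

We compare the arcsine with a line, in the manner of Goemans and Williamson (1995):
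$$
\frac2\pi\arcsin t\le\frac{1+8t}{9}\qquad\text{for }-\tfrac12\le t\le1.
$$
Indeed, the right side minus the left vanishes at $-1/2$ and at $1$, increases on $[-1/2,0]$, and is concave on $[0,1]$.

Let $\bar z$ be a convex combination of points of $A$, and let $\bar H$ be the same combination of their images. Since $y^T\bar H\ge\kappa G$ and $\|y\|^2\le G$,
$$
\kappa^2\le\frac{\|\bar H\|^2}{G}\le\chi+\frac{1+8\|\bar z\|^2}{9}.
$$
Now $\kappa^2-1/9\ge4\chi/3$, so $\|\bar z\|\ge\lambda:=\sqrt{3\chi/8}$. Take $u(y)$ to be the direction of the point of the closed convex hull of $A$ that is nearest the origin. ∎

*Part 1.* Take $G=m$ and prescribe $u_x=u(x)$. For nonzero $z\in\mathbb R^d$, use the baseline $c=H(z/\|z\|)$. Every $x\in B(c,k)$ has $x^Tc\ge m-2k\ge\kappa m$. Thus $T(z)\ge\lambda\|z\|$ for the prescribed vectors.

By Appendix A.1, there are designs for which $K_k$ is at least $\lambda/2$ times the $1-\alpha$ quantile of $\sqrt{\chi^2_d}/\hat\sigma$. This quantile is of order $\sqrt d$, hence of order $\sqrt m$.

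*Part 2.* Fix an integer $S\ge2$ with $2/S<1-2\rho-\kappa$, and put
$$
G=\Big\lfloor\frac{\log m}{2\log S}\Big\rfloor,\qquad Q=\Big\lfloor\frac m{GS}\Big\rfloor,\qquad b=SQ.
$$
For large $m$ we have $Q\ge S^G$, and $Gb/m\to1$. Split $Gb$ of the decisions into $G$ groups of size $b$. The remaining decisions choose between new orthonormal controls and play no role. Let $n_g$ be the number of coordinates of $x$ in group $g$ that equal $+1$.

We build a binary tree that estimates $n_1,\dots,n_G$ in turn. For group $g$ it asks, for $s=1,\dots,S-1$ and stopping at the first "no," whether
$$
n_g\ge(s-1)Q+\iota(w).
$$
Here $\iota(w)\in\{1,\dots,Q\}$ is a serial number of the current node $w$. The tree has $S^G-1$ internal nodes, so the serial numbers can be distinct. No two nodes then use the same threshold.

If $s_g$ is the number of "yes" answers for group $g$, then $|n_g-s_gQ|\le Q$. Hence $y_g=2s_g/S-1$ is within $2/S$ of the mean of $x$ over group $g$. Label each leaf by $u(y)$, and assign vectors to the edges as in Lemma A.1.

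Next define vectors $V^\pm_{g,h}$ for $1\le h\le b$. If a node asks whether $n_g\ge h$, let $V^+_{g,h}$ be its "yes" edge vector and $V^-_{g,b+1-h}$ its "no" edge vector. Fill all unused positions with new orthonormal vectors, orthogonal to everything else. The list
$$
V^+_{g,h}\ (h\le n_g),\qquad V^-_{g,h}\ (h\le b-n_g),\qquad g=1,\dots,G, \tag{A.4}
$$
contains exactly one edge out of each internal node, namely the one for the correct answer.

Take $X_j=e_{\rm root}$. For a small $\zeta>0$, let option $\pm$ of the $i$th decision in group $g$ be the single control
$$
\sum_{h=1}^b(\zeta i)^{h-1}V^\pm_{g,h}.
$$
Vandermonde matrices with distinct nodes are invertible. Therefore any $n'$ of the controls with a given group and sign have the same span as vectors of the form $V^\pm_{g,h}+O(\zeta)$, $h\le n'$.

As $\zeta\downarrow0$, the span of the grouped controls in $M(x)$ thus converges to the span of the linearly independent list (A.4). Letting $\eta\downarrow0$ afterward, Lemma A.1 shows that $\bar l_x$ tends to the label $u(y)$ of the leaf reached by $x$.

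Finally, given nonzero $z\in\mathbb R^d$, let the baseline equal $H_g(z/\|z\|)$ throughout group $g$. For any $x$ within distance $k$ of it, and for large $m$,
$$
\frac{y^TH(z/\|z\|)}{G}\ge1-\frac{2k}{Gb}-\frac2S\ge\kappa.
$$
So again $T(z)\ge\lambda\|z\|$ for the limiting vectors. We conclude as in part 1, now with $d$ of order $\log m$. ∎

### A.5. Proof of Theorem 5.1.

If $M$ omits the set $O$ of controls, then $\|X_{p\cdot M}\|\le1$ and
$$
X_{p\cdot M}^TZ=\sqrt{1-a^2}\,Z_p+\frac a{\sqrt m}\sum_{i\in O}Z_i .
$$
With $O^*=\{i\le m:Z_i>0\}$,
$$
\sum_{i\in O}Z_i=\sum_{i\le m}\max(Z_i,0)-\sum_{i\in O\triangle O^*}|Z_i|.
$$
From any baseline, some check places the indices of the $k$ largest $|Z_i|$ in $O\triangle O^*$. From the baseline $O^*$, no check loses more than these $k$ terms.

The max-min of $\sum_{i\in O}Z_i$ therefore equals $\sum_{i\le m}\max(Z_i,0)$ minus the sum of the $k$ largest $|Z_i|$. By the law of large numbers, this is $m\Delta(\rho)+o_P(m)$. So the max-min of $X_{p\cdot M}^TZ$ is $\sqrt m\,\{a\Delta(\rho)+o_P(1)\}$.

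Division by $\|X_{p\cdot M}\|\le1$ preserves signs and does not reduce magnitudes. If $\Delta(\rho)>0$, then $T(Z)\ge\sqrt m\,\{a\Delta(\rho)+o_P(1)\}$. If $\Delta(\rho)<0$, then $T(Z)$ and $T(-Z)$ are both negative with probability tending to one. ∎

## References

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electron. J. Stat.* **12** 3736–3757.

Bachoc, F., Leeb, H. and Pötscher, B. M. (2019). Valid confidence intervals for post-model-selection predictors. *Ann. Statist.* **47** 1475–1504.

Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. *Ann. Statist.* **48** 440–463.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* **41** 802–837.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

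Dang, H., Pham, L. and Nguyen, M. (2026). Minimum specification perturbation: Robustness as distance-to-falsification in causal inference. arXiv:2605.01579.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* **21** 364–379.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* **42** 1115–1145.

Karchmer, M. and Wigderson, A. (1993). On span programs. In *Proc. 8th Structure in Complexity Theory Conference* 102–111.

Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. In *Proc. 27th IEEE Conference on Computational Complexity* 137–147.

Kuchibhotla, A. K., Brown, L. D., Buja, A., Cai, J., George, E. I. and Zhao, L. H. (2020). Valid post-selection inference in model-free linear regression. *Ann. Statist.* **48** 2953–2981.

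Leamer, E. E. (1983). Let's take the con out of econometrics. *Amer. Econ. Rev.* **73** 31–43.

McCloskey, A. and Michaillat, P. (2020). Critical values robust to p-hacking. arXiv:2005.04141.

Muñoz, J. and Young, C. (2018). We ran 9 billion regressions: Eliminating false positives through computational model robustness. *Sociol. Methodol.* **48** 1–33.

Plan, Y. and Vershynin, R. (2014). Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* **51** 438–461.

Prallon, B. (2026). How robust are robustness checks? arXiv:2602.19384.

Reed, I. S. and Solomon, G. (1960). Polynomial codes over certain finite fields. *J. Soc. Indust. Appl. Math.* **8** 300–304.

Rüger, B. (1978). Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen." *Metrika* **25** 171–178.

Simonsohn, U., Simmons, J. P. and Nelson, L. D. (2020). Specification curve analysis. *Nat. Hum. Behav.* **4** 1208–1214.

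Singleton, R. C. (1964). Maximum distance $q$-nary codes. *IEEE Trans. Inform. Theory* **10** 116–118.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* **9** 9–18.
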